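# Identifying fake posts with rational taggers: a shared-reward game and its sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Warning mechanisms for detecting fake posts on an online social network (OSN) have been tuned to a known function that describes how users react to warnings. We remove this function from the model. Users are Bayesian, arrive in a fixed order and see all earlier tags. Each may secretly pay $C_e$ for a binary signal, and then tags as she likes. Once the post is verified, the OSN divides an amount $nr$ equally among the correct ones of its $n$ tags. It also inserts random decoy tags, whose expected number tends to infinity and is $o(n)$. A vanishing fraction of the tags may come from adversarial users, who arrive at random and tag without regard to the truth.

Let $\Delta$ be the detection probability of the signal minus its false-alarm probability. If $r\Delta>C_e$, the expected fraction of wrong tags tends to zero at **every** Nash equilibrium, uniformly in the prior. If $r\Delta<C_e$, then for large $n$ nobody acquires a signal at any equilibrium, and no other monotone sharing rule with this budget does better. The game is a sequential parimutuel market, so we also obtain information aggregation at all equilibria of such markets with a little noise. For free signals, this holds for every informative finite signal with full support. An example shows that the decoys cannot be omitted.

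## I. Introduction

An OSN can ask its users to tag a post as fake or real, and can show later users a warning compiled from these tags. Kapsikar et al. [2] showed that such feedback can amplify a weak ability to recognise fake posts. Agarwal and Kavitha [1] added incentives through a mean-field participation game, in which the participants share a fixed reward. For a polynomial response function, they design a warning under which one Nash equilibrium (NE) achieves actuality identification (AI). A second NE may exist and miss the target.

Their design assumes that users react to warnings through a fixed function, which the OSN knows. But a user who tags for a reward will choose her own reaction. She may copy the warning without examining the post, and the OSN cannot observe this. Can a simple shared reward make such a crowd identify fake posts, whichever equilibrium it plays?

A fixed payment for each correct tag cannot. With bounded signals, it leads to herds that are wrong with probability bounded away from zero [3], [4]. Known ways to alter these incentives include market prices [5], congestion costs determined by earlier actions [6], and subsidies computed from a planner's belief [7]. Market scoring rules aggregate information at all equilibria under a separability condition [8], and this has been extended to costly signals [9]; there, traders repeatedly report numerical forecasts. In all these schemes, the terms offered to an agent are settled when she acts.

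We stay close to [1], with one binary tag per user and one fixed reward. We simply divide the reward equally among the correct tags. This is parimutuel betting. A user's payment now depends on all later tags, and these react to her own. Parimutuel markets have been studied as aggregation devices experimentally [10], and theoretically with simultaneous bets [11]. The closest work is by Koessler, Noussair and Ziegelmeyer [12]. They show that, in the sequential game, the equilibrium in which everyone follows her signal disappears when there are many bettors. We know of no earlier theorem showing that the equilibria of the large sequential game aggregate information.

For Bayesian users who arrive in a fixed order and see the earlier tags, we prove the following.

1. With binary signals, a few decoys and a vanishing fraction of adversarial users, every NE achieves AI once the reward per tag exceeds $C_e/\Delta$ (Theorem 1). Apart from this inequality, the OSN needs to know nothing about the users or the prior.
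2. Below this threshold, with the same sparse noise, the tags are independent of the actuality at every NE of every monotone sharing rule (Theorem 2). Equal sharing is therefore the cheapest such rule.
3. Without decoys, a NE above the threshold can have almost half of its tags wrong (Theorem 3).
4. The positive result extends to finite signals with full support, under a stronger condition on the reward (Theorem 4).

The observation that noise makes most players nearly non-pivotal comes from [13], [14], and our decoys resemble the noise traders of [15]. One step uses Burkholder's method of composing a martingale with a specially chosen function [16]. The main new ingredient is a convex invariant of the equilibrium payoffs (Lemma 2). It controls the pivotal users as well, and this yields the exact threshold.

## II. System Description

A post has actuality $u\in\{F,R\}$, fake or real, with $\mathbb P(u=F)=p\in(0,1)$. It receives $n\ge3$ tags in sequence. The OSN places the first two, one $F$ and one $R$. Each slot $k\in\{3,\dots,n\}$ is filled as follows, independently of $u$ and of the other slots:

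- with probability $\xi$ by a decoy $F$, and with probability $\xi$ by a decoy $R$;
- with probability $\mu_a$ by an adversarial user ($a$-user);
- with probability $\nu:=1-2\xi-\mu_a$ by the non-adversarial user $k$, called simply a *user*.

A *history* $h$ is a sequence of at most $n$ tags beginning with $F,R$. It is *terminal* if it has length $n$. Let $X(h)$ and $Y(h)$ count its $F$ and $R$ tags. We write $h_k$ for the realised history of length $k$, and $X_k,Y_k$ for its counts.

The warning is the current fraction of fake tags, $X_k/k$. The information tab displays it together with its past values. Thus user $k$ knows $h_{k-1}$, but not who placed each tag.

Before tagging, a user may *inspect* the post at a cost $C_e\ge0$. She then receives a private signal, which reads "fake" with probability $\alpha_u$. Signals are independent given $u$. Nobody else sees whether she inspected. Define
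$$
\Delta:=\alpha_F-\alpha_R,\qquad 
\ell:=\max\Big\{\frac{\alpha_F}{\alpha_R},\frac{1-\alpha_R}{1-\alpha_F}\Big\}.
$$

An $a$-user tags $F$ with a probability that is an arbitrary fixed function of the history. The $a$-users of [1], who always tag $R$, are a special case. In [1] they also never open the information tab. Under that assumption, the OSN can make $\mu_a=0$ by accepting tags only through this tab.

As in [1], the OSN eventually ascertains $u$. No outside news about $u$ arrives while tagging is in progress.

### A. Objectives of the OSN

Let $\beta$ be the fraction of $F$ tags among the tags placed by users, with $\beta=0$ if there are none. For $0<\delta<\theta<1$, following [1], *$(\theta,\delta)$-success* means that $\beta\ge\theta$ if $u=F$, and $\beta\le\delta$ if $u=R$. We treat all targets together by bounding the number of wrong tags,
$$
W:=Y_n1_{\{u=F\}}+X_n1_{\{u=R\}}.
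$$

## III. Participation game by OSN

The OSN announces a total reward $nr$, where $r>0$. It divides this equally among the correct tags and keeps the shares of its own tags. A user with tag $t$ therefore has utility
$$
\frac{nr}{X_n}1_{\{t=u=F\}}+\frac{nr}{Y_n}1_{\{t=u=R\}}-C_e1_{\{\text{she inspects}\}}. \tag{1}
$$
Tagging without inspection has a positive expected reward. So, if participation is itself no less attractive than abstention, as assumed in [1], nobody abstains. We omit that action.

A strategy specifies, at each history, whether to inspect and how to tag. It may be randomised. The users know the model and its parameters.

**Definition 1.** A strategy profile is a *NE* if no user can increase the expectation of (1) by changing her strategy.

The game is finite, so a NE exists. We impose no symmetry, Markov or mean-field restriction.

**Definition 2.** A sequence of games with $n\to\infty$ is *fully AI* if, for all $0<\delta<\theta<1$ and both actualities, the probability of $(\theta,\delta)$-success tends to one uniformly over all NEs.

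Unless stated otherwise, we assume:

**(P)** $\;0<\alpha_R<\alpha_F<1$, $\;\xi>0$ and $\;\nu\ge1/2$.

The results depend on two numbers,
$$
w:=\frac{C_e}{r\Delta},\qquad \zeta:=\xi+\mu_a+\frac1{n\xi}.
$$
Here $\zeta$ is small when decoys and $a$-users form a small fraction of the tags, while the expected number of decoys is large. The letter $C$ denotes constants that depend only on $\alpha_F,\alpha_R,w$. The model is symmetric under exchanging $F$ with $R$ and $(\alpha_F,\alpha_R)$ with $(1-\alpha_R,1-\alpha_F)$.

## IV. The game: Analysis and Design

We first derive properties shared by all NEs, and then state the main results. All proofs are in the Appendix.

### A. Tagging dynamics

Fix a NE. Since $\xi>0$, every history has positive probability under both actualities. Hence users respond optimally at every history. Define
$$
\pi(h):=\mathbb P(u=F\mid h),\qquad A(h):=\mathbb E[n/X_n\mid h,u=F],\qquad B(h):=\mathbb E[n/Y_n\mid h,u=R].
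$$
Note that $A,B\ge1$. In units of $r$, the public values of existing $F$ and $R$ tags are
$$
V_F(h):=\pi(h)A(h),\qquad V_R(h):=(1-\pi(h))B(h).
$$
Put $V:=(V_F,V_R)$, $M:=(\pi,V_F,V_R)$ and $\pi_k:=\pi(h_k)$. Then $M(h_k)$ is a martingale.

The user who arrives at $h$ must account for the effect of her own tag. A *blind* tag, meaning one that does not depend on a signal, is worth
$$
U_F(h):=\pi(h)A(hF)\qquad\text{or}\qquad U_R(h):=(1-\pi(h))B(hR).
$$
Tagging against the signal is worth at most $(1-\alpha_F)U_F+\alpha_RU_R<\max\{U_F,U_R\}$, so it is never used. The remaining option is to inspect and *follow* the signal. It is worth $\alpha_FU_F+(1-\alpha_R)U_R-w\Delta$. Its advantage over a blind $F$ is $G(U)$, where $U:=(U_F,U_R)$ and
$$
G(x,y):=(1-\alpha_R)y-(1-\alpha_F)x-w\Delta=\Delta(y-w)+(1-\alpha_F)(y-x). \tag{2}
$$
Let $i(h)$ be the probability that the user follows her signal. If $U_R\le U_F$ and $G(U)\ge0$, then $U_R\ge w$ by (2). With the symmetric statement, this gives
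$$
i(h)>0\ \Longrightarrow\ U_F(h)\ge w\ \text{ and }\ U_R(h)\ge w. \tag{3}
$$

Call a tag *live* at $h$ if the user places it with positive probability. If $R$ is live, then $U_R\ge U_F$ or $G(U)\ge0$. For $w<1$, let
$$
v:=\frac{1-\alpha_F+w\Delta}{1-\alpha_R}\in(0,1),\qquad\text{so that } G(1,v)=0.
$$
Since $U_F\ge\pi$, we obtain
$$
R\text{ is live at }h\ \Longrightarrow\ U_F(h)\le\ell\, U_R(h)\ \text{ and }\ U_R(h)\ge v\,\pi(h). \tag{4}
$$

Let $q_u$ be the probability that the next tag is $F$, given $h$ and $u$. Put $q:=\pi q_F+(1-\pi)q_R\in[\xi,1-\xi]$. Then $q_F-q_R=\nu\Delta\, i(h)$, and
$$
1\le\frac{q_F}{q_R}\le\ell,\qquad 1\le\frac{1-q_R}{1-q_F}\le\ell. \tag{5}
$$
Thus $\pi$ and $1-\pi$ change by a factor of at most $\ell$ in one step. They change only if $i(h)>0$, in which case both tags are live. Bayes' rule also gives
$$
\pi(hF)-\pi(hR)=\frac{\pi(1-\pi)(q_F-q_R)}{q(1-q)}\ge\min\{\pi,1-\pi\}\,\Delta\, i(h). \tag{6}
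$$

Let $J$ be the number of tags not placed by users, so that $\mathbb EJ\le2n\zeta$. The first lemma says that users do not crowd onto an unlikely side.

**Lemma 1.** *Let $w<1$. The following statements hold, as do their mirror images under $F\leftrightarrow R$.*

*(a) If $R$ is live at $h$, then $Y(h)\le\ell n(1-\pi(h))$.*

*(b) $Y_n\le\ell^2n(1-\pi_n)+J$ almost surely.*

*(c) $\mathbb E[V_F(h_n)^2]\le C$.*

Early users lose reward to later users who are better informed. Both tags might therefore be worth so little that nobody inspects. The next lemma excludes this, with a margin that does not depend on $n$.

**Lemma 2.** *Let $w<1$. There is $\eta>0$, depending only on $w$ and $\ell$, such that $\max\{V_F(h),V_R(h)\}\ge w+\eta$ at every history of every NE.*

The third lemma shows that a rare dissenting tag keeps its value.

**Lemma 3.** *Let $w<1$, $\epsilon>0$ and $\gamma:=\ell^{-2}$. If $Y(h)\le7\epsilon n$, then*
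$$
V_R(h)\ge v\,\pi(h)\Big[1-\frac{2\zeta}{\epsilon}-\Big(\frac{8\epsilon}{1-\pi(h)}\Big)^{\gamma}\Big].
$$

### B. Design of AI game

**Theorem 1.** *Assume (P) and $r\Delta>C_e$. There is a constant $C$, depending only on $\alpha_F,\alpha_R,w$, such that for every $n$, every prior and every NE,*
$$
\mathbb E[W]/n\le C\,\zeta^{1/(32\ell^2)}. \tag{7}
$$
*In particular, the games are fully AI if $\xi\to0$, $n\xi\to\infty$ and $\mu_a\to0$, with the other parameters fixed.*

The choice $\xi=n^{-1/2}$ works for all signal qualities and priors. For a fixed accuracy and small enough $\mu_a$, the OSN can even take $\xi=K/n$ with $K$ large. The expected number of decoys then stays bounded as the crowd grows.

The proof studies the martingale $G(V(h_k))$. Because of the decoys, most users have little influence, and for them it measures the incentive to inspect. It is at most about zero when the crowd herds on $F$. We follow the game from such a point until the belief approaches one, or until $R$ tags become attractive. In the first case the martingale is at least about zero on average, by Lemma 3. In the second case it is bounded away from zero, by Lemma 2. The second case must therefore be unlikely, so the herd is probably right.

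For the converse, we let the OSN use any *monotone sharing rule*. Such a rule pays nothing for a wrong tag. It pays $rf_u(j)$ for a correct tag when the actuality is $u$ and $j$ tags are correct. Here $f_F$ and $f_R$ are positive and non-increasing, and $f_u(j)\le n/j$, so the total payment is at most $nr$. The rule may depend on $n$ and on all the parameters.

**Theorem 2.** *Assume (P) and $r\Delta<C_e$. There is $\zeta_0>0$, depending only on $w$, with the following property. If $\zeta\le\zeta_0$, then no user inspects at any NE of any monotone sharing rule. The tags are then independent of $u$, and the probabilities of $(\theta,\delta)$-success under the two actualities sum to at most one.*

Thus a large crowd passes from learning nothing at every NE to identifying the post at every NE as $r$ crosses $C_e/\Delta$. The decoys carry no information, but they are needed.

**Theorem 3.** *Let $\xi=\mu_a=0$, $p=1/2$, $\alpha_F=0.51$, $\alpha_R=0.49$ and $w=0.8$. For every $n$ divisible by $200$, equal sharing has a NE with $W\ge0.495\,n$.*

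## V. General signals

Now let the signal take finitely many values, with laws $P_F\ne P_R$ of full support. Let $\ell$ be the largest of the ratios $P_F(s)/P_R(s)$ and their reciprocals. A *threshold set* is a non-empty proper subset of the signal values of the form $\{s:P_F(s)/P_R(s)\ge t\}$. Let $\Delta_*>0$ be the minimum of $P_F(\mathcal S)-P_R(\mathcal S)$ over threshold sets $\mathcal S$.

**Theorem 4.** *Let $\xi>0$, $\nu\ge1/2$ and $r\Delta_*>2C_e$. Then (7) holds at every NE of equal sharing, with $C$ depending only on $P_F,P_R$ and $C_e/r$.*

The case $C_e=0$ is a sequential parimutuel market with two outcomes, unit bets and privately informed bettors. With an unbounded but sublinear number of random bets, almost all the money goes to the true outcome at every NE.

## VI. Conclusion

For Bayesian users who arrive in a fixed order and see the earlier tags, an OSN needs no model of their reaction to warnings. It can display the tags, add a few decoys and share a fixed reward among the correct tags. With binary signals and a vanishing fraction of $a$-users, this succeeds at every NE above $r=C_e/\Delta$. No monotone sharing rule succeeds below that level.

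Several questions remain. Our constants are far from practical, and we do not treat the case $r\Delta=C_e$. We do not cover $a$-users who choose their slots or use knowledge of $u$. Nor do we cover users who see only the latest warning, or who choose when to tag, which is known to matter in parimutuel markets [17]. Finally, the NE of Theorem 3 relies on threats that need not be credible. We do not know whether every sequential equilibrium of the game without decoys identifies the post.

## VII. Appendix

**Proof of Lemma 1:** Let $R$ be live at $h$, and write $Y=Y(h)$, $\pi=\pi(h)$. Every continuation has $Y_n\ge Y$ and $X_n\le n-Y$. Hence $U_R\le(1-\pi)n/Y$ and $U_F\ge\pi n/(n-Y)$. By (4), $\pi Y\le\ell(1-\pi)(n-Y)$. Adding $(1-\pi)Y$, respectively $\pi(n-Y)$, to both sides gives
$$
Y\le\ell n(1-\pi),\qquad n\pi\le\ell(n-Y). \tag{8}
$$
This proves (a).

Let $g$ be the last history on the realised path at which $R$ is live, if there is one. After the tag that follows $g$, the belief is constant and every user tags $F$. So $Y_n\le Y(g)+1+(J-2)$ and $1-\pi(g)\le\ell(1-\pi_n)$, which gives (b). If there is no such $g$, then $Y_n\le J$.

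For (c), let $N_j$ be the number of users in the last $j$ slots, and let
$$
Z:=\max_{0\le j\le n-2}\frac{j+2}{N_j+1}.
$$
If $g$ has length $n-j-1$, then $n-Y(g)=X(g)+j+1$ and $X_n\ge X(g)+N_j$. Using (8), $\pi_n\le\ell\pi(g)$ and $X(g)\ge1$,
$$
V_F(h_n)=\frac{n\pi_n}{X_n}\le\ell^2\,\frac{X(g)+j+1}{X(g)+N_j}\le\ell^2Z.
$$
If there is no $g$, then $V_F(h_n)\le n/(1+N_{n-2})\le Z$.

For $t\ge8$, the event $Z>t$ requires $N_j<j/4$ for some $j>t-2$. Since $\nu\ge1/2$, Hoeffding's inequality gives $\mathbb P(Z>t)\le\sum_{j>t-2}e^{-j/8}$. Thus $\mathbb EZ^2$ is bounded by an absolute constant. ∎

**Proof of Lemma 2:** Since $V_F+V_R\ge1$, we can take $\eta=1/2$ when $w=0$. Let $0<w<1$. Order $\mathbb R^2$ coordinatewise, and define
$$
\mathcal T:=\{Q\in(0,\infty)^2:1/Q_1+1/Q_2\le1\},\qquad z(\pi):=\Big(\frac w\pi,\frac w{1-\pi}\Big),
$$
$$
\mathcal C(\pi):=\{P:P\ge(1-s)z(\pi)+sQ\ \text{ for some }s\in[0,1],\ Q\in\mathcal T\}.
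$$
The sets $\mathcal T$ and $\mathcal C(\pi)$ are convex and upward closed. Both lie in the convex set $w\mathcal T=\{P\in(0,\infty)^2:1/P_1+1/P_2\le1/w\}$. Let $P(h):=(A(h),B(h))$.

For a non-terminal $h$, write $\pi,\pi^+,\pi^-$ for the beliefs at $h,hF,hR$. Put $P^+:=P(hF)$, $P^-:=P(hR)$ and $\widehat P:=(A(hF),B(hR))$. For $0\le\rho_R\le\rho_F\le1$ we have the identity
$$
\big(\rho_FP^+_1+(1-\rho_F)P^-_1,\ \rho_RP^+_2+(1-\rho_R)P^-_2\big)=\rho_RP^++(1-\rho_F)P^-+(\rho_F-\rho_R)\widehat P. \tag{9}
$$
Its right side is a convex combination. When $\rho_u=q_u$, its left side is $P(h)$.

*Step 1: $P(h)\in\mathcal C(\pi(h))$ for every $h$.* We use backward induction. At a terminal history, $P(h)=(n/X(h),n/Y(h))\in\mathcal T$. If $i(h)=0$, then $q_F=q_R$ and $\pi^\pm=\pi$, so the claim follows from (9).

Suppose $i(h)>0$. By (3), $\widehat P\ge z(\pi)$. So $\widehat P\in\mathcal C(\pi)$ and $P_1^+\ge w/\pi$. We show that $P^+\in\mathcal C(\pi)$. By induction, $P^+\ge P':=(1-s)z(\pi^+)+sQ$ for some $s\in[0,1]$ and $Q\in\mathcal T$.

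- If $P'_1\le w/\pi$, then $P'\in w\mathcal T$ forces $P'_2\ge w/(1-\pi)$. Hence $P^+\ge z(\pi)$.
- Otherwise, since $w/\pi^+<w/\pi$, the segment from $z(\pi^+)$ to $P'$ contains a point $P''$ with $P''_1=w/\pi$. As $P''\in w\mathcal T$, we have $P''\ge z(\pi)$. The point $P'$ lies between $P''$ and $Q$, so $P'\in\mathcal C(\pi)$.

In both cases $P^+\in\mathcal C(\pi)$. Symmetrically, $P^-\in\mathcal C(\pi)$. Now (9) completes the induction.

*Step 2: an inequality along each step.* Put
$$
\bar w:=\frac{1+w}2,\qquad\kappa:=\frac{1-\bar w}{\ell},\qquad\lambda:=\frac{(1-w)\kappa^3}2.
$$
For a point $M=(\pi,V_F,V_R)$, define
$$
S(M):=\pi V_F+(1-\pi)V_R-w,\qquad D(M):=V_F-V_R.
$$
Call $h$ *central* if it is non-terminal and $1-\bar w<\pi(h)<\bar w$. We claim that, for central $h$,
$$
S\ge2\lambda|D|\quad\text{on the whole segment from }M(hR)\text{ to }M(hF). \tag{10}
$$

Take $\bar M=tM(hF)+(1-t)M(hR)=(\bar\pi,\bar V_F,\bar V_R)$ with $t\in[0,1]$. By (5), $\pi^\pm$ and $\bar\pi$ lie in $[\kappa,1-\kappa]$. The point $\bar P:=(\bar V_F/\bar\pi,\bar V_R/(1-\bar\pi))$ is the left side of (9) with
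$$
\rho_F=\frac{t\pi^+}{\bar\pi},\qquad\rho_R=\frac{t(1-\pi^+)}{1-\bar\pi}.
$$
These satisfy $\rho_F\ge\rho_R\ge\kappa t$ and $1-\rho_F\ge\kappa(1-t)$.

Let $L(P):=\bar\pi^2P_1+(1-\bar\pi)^2P_2-w$, so that $S(\bar M)=L(\bar P)$. By Cauchy–Schwarz, $L\ge0$ on $w\mathcal T$, and $L+w\ge1$ on $\mathcal T$. Therefore, for $Q\in\mathcal T$,
$$
L(Q)\ge(1-w)(L(Q)+w)\ge(1-w)\kappa^2\|Q\|_1.
$$
By Step 1, $P^+=(1-s)z(\pi^+)+sQ+e$ with $e\ge0$. The term with $z(\pi^+)$ contributes nothing to $D(M(hF))=\pi^+P_1^+-(1-\pi^+)P_2^+$. Hence
$$
L(P^+)\ge(1-w)\kappa^2\big(s\|Q\|_1+\|e\|_1\big)\ge(1-w)\kappa^2|D(M(hF))|.
$$
The same bound holds for $P^-$ and $hR$. Also, either $\rho_F=\rho_R$, or $i(h)>0$ and $L(\widehat P)\ge0$. Applying $L$ to (9) gives
$$
S(\bar M)\ge2\lambda\big(t|D(M(hF))|+(1-t)|D(M(hR))|\big)\ge2\lambda|D(\bar M)|.
$$

*Step 3: a uniform margin.* For $\varsigma>0$, let $m_\pm:=S\pm\lambda D+\varsigma$ and
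$$
\Theta:=\log m_++\log m_--4\pi^2/\lambda^2.
$$
On a segment as in (10), both $m_\pm$ lie between $(S+\varsigma)/2$ and $3(S+\varsigma)/2$. We show that $\Theta$ is concave there.

Let dots denote derivatives along the segment, and put $a_\pm:=|\dot m_\pm|/m_\pm$. We have $\ddot m_\pm=2\dot\pi\dot D$ and $2\lambda\dot D=\dot m_+-\dot m_-$. Since $m_+/m_-\in[1/3,3]$,
$$
|\dot D|\Big(\frac1{m_+}+\frac1{m_-}\Big)\le\frac2\lambda(a_++a_-).
$$
Consequently,
$$
\ddot\Theta\le\sum_\pm\Big(\frac{4|\dot\pi|}\lambda a_\pm-a_\pm^2-\frac{4\dot\pi^2}{\lambda^2}\Big)=-\sum_\pm\Big(a_\pm-\frac{2|\dot\pi|}\lambda\Big)^2\le0.
$$

At a non-central history, $\max\{V_F,V_R\}\ge\bar w$. For extreme beliefs this follows from $A,B\ge1$. For terminal histories it follows from $XV_F+YV_R=n$.

Now start at a central $h$ and stop at the first non-central history. By concavity, the stopped process $\Theta(M(h_k))$ is a supermartingale. At the stopping history, (10) holds, and
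$$
S+|D|\ge\max\{V_F,V_R\}-w\ge(1-w)/2.
$$
So $S\ge(1-w)\lambda/2$ and $m_\pm\ge(1-w)\lambda/4$ there. It follows that
$$
2\log\big(S(M(h))+\varsigma\big)\ge\Theta(M(h))\ge2\log\frac{(1-w)\lambda}4-\frac4{\lambda^2}.
$$
Let $\varsigma\downarrow0$. Since $\max\{V_F,V_R\}\ge w+S$, the lemma holds with $\eta=\frac14(1-w)\lambda e^{-2/\lambda^2}$. ∎

**Proof of Lemma 3:** Condition on $h$. Let $\tau$ be the first slot after $h$ such that $R$ is live at $h_{\tau-1}$ and the tag in slot $\tau$ is $R$, whoever placed it. Put $\tau=\infty$ if there is none.

The belief does not decrease before $\tau$. If $\tau\le n$, then $\pi_\tau\le\pi_{\tau-1}$, and (4) gives
$$
V_R(h_\tau)\ge U_R(h_{\tau-1})\ge v\pi_{\tau-1}\ge v\pi(h).
$$

If $\tau=\infty$, no user tags $R$ after $h$. Then $V_R(h_n)=n(1-\pi_n)/Y_n\ge1$, provided that $1-\pi_n\ge8\epsilon$ and at most $\epsilon n$ of the later tags come from non-users. By Markov's inequality, the second condition fails with probability at most $2\zeta/\epsilon$.

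To handle the first, we show that $1_{\{\tau>k\}}(1-\pi_k)^{-\gamma}$ is a supermartingale. It is unchanged at a step where $R$ is not live. Where $R$ is live, its conditional mean is its current value times $q(q/q_R)^\gamma$. By (5), $q-q_R\le\ell(1-q)$ and $q_R\ge q/\ell$. Bernoulli's inequality then gives
$$
(q/q_R)^\gamma\le\Big(1+\ell^2\,\frac{1-q}q\Big)^{\gamma}\le\frac1q.
$$
Hence
$$
\mathbb P(\tau=\infty,\ 1-\pi_n<8\epsilon\mid h)\le\Big(\frac{8\epsilon}{1-\pi(h)}\Big)^\gamma.
$$
Optional stopping of the non-negative martingale $V_R(h_k)$ at $\tau\wedge n$ proves the lemma. ∎

**Proof of Theorem 1:** Put $\epsilon:=\zeta^{1/8}$ and $\gamma:=\ell^{-2}$. We may assume that $\epsilon$ is below any required constant depending on $\alpha_F,\alpha_R,w$, since otherwise (7) is trivial. Note that $\epsilon n\ge\epsilon^{-7}$. The proof has four steps.

*Step 1: most users have little influence.* Call a non-terminal history $h$

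- *quiet* if $\|M(hF)-M(hR)\|_2\le\epsilon^3$ and $V_F(h)+V_R(h)\le1/\epsilon$;
- *interior* if $\min\{\pi(h),1-\pi(h)\}\ge\epsilon/\ell^2$.

The increment of $M$ at $h$ has conditional second moment $q(1-q)\|M(hF)-M(hR)\|_2^2$, and $q(1-q)\ge\xi/2$. By Lemma 1(c), the expected sum of these second moments is at most $C$. By the same lemma, $\mathbb P(V_F(h_k)+V_R(h_k)>1/\epsilon)\le C\epsilon^2$ for each $k$. So the expected number of non-quiet histories on the path is at most
$$
\frac{C}{\xi\epsilon^6}+Cn\epsilon^2\le Cn\epsilon^2.
$$

At a quiet interior history, (6) gives $i(h)\le C\epsilon^2$. Call a tag *routine* if a user places it blindly at a quiet history. Let $I$ count the non-routine tags placed at interior histories. Such a tag comes from a non-user, or is placed at a non-quiet history, or follows a signal at a quiet interior history. Hence $\mathbb EI\le Cn\epsilon^2$, and
$$
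\mathbb P(I\ge\epsilon n)\le C\epsilon. \tag{11}
$$

*Step 2: one martingale separates the two kinds of herd.* Let $h$ be quiet and interior. We have $U_F(h)=V_F(hF)\,\pi(h)/\pi(hF)$. Here $|V_F(hF)-V_F(h)|\le\epsilon^3$, $V_F(hF)\le2/\epsilon$, and $0\le1-\pi(h)/\pi(hF)\le\ell^2\epsilon^2$. So $|U_F-V_F|\le3\ell^2\epsilon$ at $h$, and likewise $|U_R-V_R|\le3\ell^2\epsilon$.

If a blind $F$ has positive probability at $h$, then $G(U)\le0$, and so
$$
G(V(h))\le C\epsilon. \tag{12}
$$
If a blind $R$ has positive probability, then $U_R\ge U_F$, so $V_R\ge V_F-C\epsilon$. Lemma 2 gives $V_R\ge w+\eta-C\epsilon$. By (2), for small $\epsilon$,
$$
G(V(h))\ge g_0:=\Delta\eta/2. \tag{13}
$$
Since $G$ is affine, $G_k:=G(V(h_k))$ is a martingale. By Lemma 1(c), $\mathbb EG_n^2\le C$.

*Step 3: an early herd is rarely wrong.* Let $\sigma_F$ be the first $k<4\epsilon n$ at which $h_k$ is quiet, $\sqrt\epsilon<\pi_k<1-\sqrt\epsilon$, $X_k\ge\epsilon n$, and a blind $F$ has positive probability. Put $\sigma_F=\infty$ if there is none. We claim that
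$$
\mathbb E[1-\pi_n;\ \sigma_F<\infty]\le C\epsilon^{\gamma/4}. \tag{14}
$$

Work on $\{\sigma_F<\infty\}$. From time $\sigma_F$ on, the belief can move only from a history where $F$ is live. At such a history $\pi\ge\epsilon/\ell$, by the mirror image of Lemma 1(a). Hence
$$
\pi_k\ge\epsilon/\ell^2\quad\text{for all }k\ge\sigma_F. \tag{15}
$$
Let $T$ be the first $k\ge\sigma_F$ at which one of the following holds:
$$
\text{(i) }G_k\ge g_0,\qquad\text{(ii) }1-\pi_k\le\sqrt\epsilon,\qquad\text{(iii) }Y_k\ge6\epsilon n.
$$
Such a time exists. Indeed, if (ii) and (iii) fail at time $n$, then $V_R(h_n)\ge1/(6\sqrt\epsilon)$ and $V_F(h_n)\le2$, so (i) holds. Also $Y_T\le7\epsilon n$. Partition $\{\sigma_F<\infty\}$ into $E_1,E_2,E_3$ according to the first of (i), (ii), (iii) that holds at $T$.

*The event $E_3$.* For $\sigma_F\le k<T$, the history $h_k$ is interior by (15) and the failure of (ii), and $G_k<g_0$. By (13), no routine $R$ tag is placed at these histories. On $E_3$, at least $2\epsilon n$ tags $R$ are placed at them, so $I\ge2\epsilon n$. By (11) and Cauchy–Schwarz,
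$$
\mathbb P(E_3)\le C\epsilon,\qquad\mathbb E[G_T;E_3]\ge-C\sqrt\epsilon. \tag{16}
$$

*The event $E_2$.* Here $T>\sigma_F$, so $\sqrt\epsilon/\ell\le1-\pi_T\le\sqrt\epsilon$. Lemma 3 gives
$$
V_R(h_T)\ge v-C\epsilon^{\gamma/2}.
$$
Next, $V_F(h_n)X_n/n=\pi_n\le1$, so $V_F(h_n)-1\le V_F(h_n)Y_n/n$. Optional stopping, Cauchy–Schwarz and Lemma 1(b),(c) give
$$
\mathbb E[V_F(h_T)-1;E_2]\le C\big(\mathbb E[Y_n/n;E_2]\big)^{1/2}\le C\big(\ell^2\sqrt\epsilon+2\zeta\big)^{1/2}\le C\epsilon^{1/4}.
$$
Since $G(x,y)=(1-\alpha_R)(y-v)-(1-\alpha_F)(x-1)$, we conclude that
$$
\mathbb E[G_T;E_2]\ge-C\epsilon^{\gamma/4}. \tag{17}
$$

*The event $E_1$.* By (12), optional stopping, (16) and (17),
$$
C\epsilon\ge\mathbb E[G_{\sigma_F};\sigma_F<\infty]=\mathbb E[G_T;\sigma_F<\infty]\ge g_0\,\mathbb P(E_1)-C\epsilon^{\gamma/4}.
$$
Thus $\mathbb P(E_1)\le C\epsilon^{\gamma/4}$. The left side of (14) equals $\mathbb E[1-\pi_T;\sigma_F<\infty]$, which is at most $\mathbb P(E_1)+\sqrt\epsilon+\mathbb P(E_3)$. This proves (14).

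Define $\sigma_R$ symmetrically. Then $\mathbb E[\pi_n;\sigma_R<\infty]\le C\epsilon^{\gamma/4}$.

*Step 4: conclusion.* Let $\sigma_0$ be the first time at which $\min\{\pi_k,1-\pi_k\}\le\sqrt\epsilon$. Since $\pi_k(1-\pi_k)$ is a supermartingale,
$$
\mathbb E[\pi_n(1-\pi_n);\sigma_0<\infty]\le\sqrt\epsilon.
$$

Suppose that $\sigma_0=\sigma_F=\sigma_R=\infty$. The histories $h_k$ with $2\le k<4\epsilon n$ are then all interior, and there are at least $4\epsilon n-2$ of them. A routine $F$ tag can be placed at one of them only if $X_k<\epsilon n$. So there are at most $\epsilon n$ such tags, and likewise for $R$. Hence $I\ge2\epsilon n-2\ge\epsilon n$, which has probability at most $C\epsilon$ by (11).

Adding the four cases gives $\mathbb E[\pi_n(1-\pi_n)]\le C\epsilon^{\gamma/4}$. By Lemma 1(b) and its mirror image,
$$
\mathbb EW=\mathbb E[\pi_nY_n+(1-\pi_n)X_n]\le2\ell^2n\,\mathbb E[\pi_n(1-\pi_n)]+\mathbb EJ\le Cn\epsilon^{\gamma/4}.
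$$
This is (7).

Finally, $(\theta,\delta)$-success can fail only if $J>n/2$ or $W\ge\frac n2\min\{1-\theta,\delta\}$. By Markov's inequality, both events have vanishing probability as $\zeta\to0$, uniformly over NEs. For fixed $p$, the same is true conditionally on each actuality. ∎

**Proof of Theorem 2:** Redefine $A(h):=\mathbb E[f_F(X_n)\mid h,u=F]$ and $B(h):=\mathbb E[f_R(Y_n)\mid h,u=R]$. The derivation of (3) is unchanged. Since $C_e>0$, a user who inspects follows her signal.

Suppose that some history has $i>0$, and let $g$ be a longest such history. Write $\pi=\pi(g)$. By (3),
$$
\frac1{A(gF)}+\frac1{B(gR)}\le\frac1w<1. \tag{18}
$$
The function $\psi(j):=\pi f_F(j)-(1-\pi)f_R(n-j)$ is non-increasing on $\{1,\dots,n-1\}$. Let $j^*$ be the number of $j$ with $\psi(j)>0$, and let $m$ be the median of $X(g)$, $j^*$ and $n-Y(g)$. Let $J'$ count the non-user slots after the slot that follows $g$.

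From $gF$ on, all users tag blindly and the belief stays at $\pi^+:=\pi(gF)>\pi$. If a user there tags $R$ when the $R$ count is $Y$, then
$$
(1-\pi^+)f_R(Y)\ge U_R\ge U_F\ge\pi^+f_F(n-Y).
$$
So $\psi(n-Y)<0$, and hence $Y+1\le n-j^*$. It follows that $Y_n\le\max\{Y(g),n-j^*\}+J'$. Together with $X_n\ge X(g)$, this gives $X_n\ge m-J'$.

Similarly, from $gR$ on, a user tags $F$ at $F$ count $X$ only if $\psi(X)>0$, that is, only if $X\le j^*$. So $X_n\le\max\{X(g),j^*+1\}+J'$. Together with $X_n\le n-Y(g)$, this gives $Y_n\ge n-m-1-J'$.

Put $\epsilon:=(1-1/w)/4$ and $d:=ne^{-\epsilon^2n/2}$. Since $1/n\le\zeta$, we can choose $\zeta_0\le\epsilon/8$ so that $\zeta\le\zeta_0$ implies $d<\epsilon$. The variable $J'$ is independent of $u$ and of the preceding tags. By Hoeffding's inequality, $\mathbb P(1+J'>\epsilon n)\le d/n$.

If $m/n>\epsilon$, the bound $f_F(j)\le n/j$ now gives $A(gF)\le(m/n-\epsilon)^{-1}+d$. Therefore
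$$
\frac1{A(gF)}\ge\frac mn-\epsilon-d,
$$
and this is trivial if $m/n\le\epsilon$. In the same way, $1/B(gR)\ge1-m/n-\epsilon-d$. The sum of these two bounds exceeds $1-4\epsilon=1/w$, contradicting (18).

So nobody inspects, and the tags and slot types are jointly independent of $u$. The events $\{\beta\ge\theta\}$ and $\{\beta\le\delta\}$ are disjoint, which gives the last assertion. ∎

**Proof of Theorem 3:** Consider the following profile.

- The first $0.99n$ tags alternate blindly between $F$ and $R$.
- The next user inspects and follows her signal.
- All remaining users blindly copy her tag.
- After the first tag that visibly departs from this plan, all later users blindly copy that tag.

On the path, the inspector's side ends with $0.505n$ tags and the other side with $0.495n$. So $W\ge0.495n$. It remains to check incentives on the path. In units of $r$, inspection costs $w\Delta=0.016$.

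For the inspector, $U_F=U_R=0.5/0.505$. Following the signal beats either blind tag by $0.02\cdot0.5/0.505-0.016>0$.

For an alternating user, the prescribed tag is worth $\frac12(0.51/0.505+0.49/0.495)>0.9998$. If she deviates, her side ends with at least $0.505n$ tags. So the other tag is worth at most $0.5/0.505<0.9902$.

For a copying user, the prescribed tag is worth $0.51/0.505>0.9998$. The other tag is worth at most $0.49/0.495<0.9902$.

Both kinds of user therefore prefer the prescribed blind tag to the other one. Their gain from following a signal is at most
$$
0.51\cdot0.9902-0.49\cdot0.9998-0.016<0.
$$
Hence the profile is a NE. ∎

**Proof of Theorem 4:** A user with signal $s$ compares $P_F(s)U_F$ with $P_R(s)U_R$. Her optimal behaviour is therefore equivalent to a mixture of blind tags and rules of the form "tag $F$ if and only if $s\in\mathcal S$", where $\mathcal S$ is a threshold set. Each such rule acts as a binary signal with $\alpha_u^{\mathcal S}=P_u(\mathcal S)$. Its gap is at least $\Delta_*$, and its likelihood ratios are bounded by $\ell$.

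Let $i(h)$ be the total probability of these rules. Then (5) holds, and (6) holds with $\Delta_*$ in place of $\Delta$. Put $c:=C_e/r<\Delta_*/2$, and define
$$
v:=\min_{\mathcal S}\frac{1-\alpha_F^{\mathcal S}+c}{1-\alpha_R^{\mathcal S}}<1.
$$
If $R$ is live, then a blind $R$ or some threshold rule is at least as good as a blind $F$. This gives (4). Hence the proofs of Lemmas 1 and 3 apply unchanged.

Let $\mathcal S$ attain the minimum, and let $G$ be the advantage of its rule over a blind $F$:
$$
G(x,y)=(\alpha_F^{\mathcal S}-\alpha_R^{\mathcal S})\,y-c+(1-\alpha_F^{\mathcal S})(y-x).
$$
Then $G(1,v)=0$, and (12) holds as before.

The proof of Theorem 1 used Lemma 2 only to obtain (13). There, $V_R\ge V_F-C\epsilon$ and $V_F+V_R\ge1$ already imply $V_R\ge1/2-C\epsilon$. Hence $G(V)\ge\Delta_*/2-c-C\epsilon$, and (13) holds with $g_0:=(\Delta_*/2-c)/2>0$. The rest of that proof, including its mirror-image argument, is unchanged. ∎
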